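\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Algorithm}[Theorem]{{\bf Algorithm}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Definition}[Theorem]{{\bf Definition}}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\off}{\textup{off}}
\newcommand{\diag}{\textup{diag}}
\newcommand{\tr}{\textup{tr}}
\newcommand{\eig}{\textup{eig}}
\newcommand{\dist}{\textup{dist}}
\newcommand{\re}{\textup{Re}\,}
\newcommand{\im}{\textup{Im}\,}

\begin{document}

\title[Stability of the Eberlein method]{Backward stability of a damped Eberlein method and error growth in the original one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Eberlein method computes the eigenvalues of a general matrix by plane rotations and non-unitary, norm-reducing shears. We study how it propagates rounding errors, modelled as arbitrary small perturbations of the iterates. We prove that a variant with damped shears, separate rotation sweeps and deflation is backward stable for the eigenvalues of every $n\times n$ complex matrix, under every cyclic pivot ordering. If the local error level $u$ is below an inverse polynomial in $n$, the variant stops after a number of steps polynomial in $n$ and $\log(1/u)$. Its output is the exact spectrum of one nearby matrix, and the relative backward error is at most twice the sum of the local errors. No bound on the condition number of the accumulated transformation is needed. The original method does not have this property. On matrices with eigenvector condition number at most two, it can amplify a single error by a factor exponential in $n$, under every serial strategy with permutations. Under the row-cyclic strategy the factor is unbounded already for $n=4$.
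\end{abstract}

\maketitle

\section{Introduction}

The Jacobi method for Hermitian matrices is valued above all for its behavior in finite precision~\cite{DeVe92,Wil65}. Its transformations are unitary, so an error made in any step can be moved back to the starting matrix without a change in size. A general matrix cannot be diagonalized by unitary transformations. In 1962 Eberlein~\cite{Eber62} extended the method to all $A\in\C^{n\times n}$ through the process
\begin{equation}\label{process}
A^{(k+1)}=S_k^{-1}R_k^*A^{(k)}R_kS_k,\quad A^{(0)}=A,\quad k\geq0.
\end{equation}
Here $R_k$ is a Jacobi rotation for the Hermitian part of $A^{(k)}$, and $S_k$ is a plane shear that lowers the Frobenius norm.

The convergence of this process in exact arithmetic has been studied by several authors. Ruhe~\cite{Ruhe68} obtained quadratic convergence for a modified method, and Veseli\'c~\cite{Ves76} treated a version in which rotations and shears are separate steps. Global convergence under cyclic strategies is due to Hari~\cite{Hari82} and to Pupovci and Hari~\cite{PupHari}. Begovi\'c Kova\v c and Perkovi\'c extended it to the generalized serial strategies~\cite{BP22} and to a block method~\cite{BP25}.

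These results leave open whether the computed eigenvalues are correct. If an error $F$ is made when the accumulated transformation is $T$, the standard analysis~\cite{Wil65} moves it back to $TFT^{-1}$. This costs a factor $\kappa_2(T)=\|T\|_2\|T^{-1}\|_2$, which cannot be kept small. For example, if $J$ is the nilpotent Jordan block of order $n$ and $\|T^{-1}JT\|_2\leq\epsilon$, then $\kappa_2(T)\geq\epsilon^{1-n}$. One may hope that norm reduction prevents harm, since it leads towards normal matrices. For diagonal balancing, Watkins~\cite{Wat06} showed that this hope can fail. As far as we know, the question has not been settled for the Eberlein method or for any of its variants.

In this paper we show that the answer depends on how the shears are scaled. We work in a worst-case model of rounding errors, given in Definition~\ref{def:run}. We introduce a variant in which all shears of a sweep have a common denominator, the rotations are done between these sweeps, and negligible blocks are deflated. Our main result is Theorem~\ref{tm:main}. For every matrix, every cyclic ordering and every error level $u$ below an inverse polynomial in $n$, this variant stops after polynomially many steps and returns the exact spectrum of a matrix $A+E$. The relative size of $E$ is at most twice the sum of the local errors. Up to the factor two, this is the bound one has for a method that uses only unitary transformations. For the original method we prove that no such bound holds. On well-conditioned problems a single error can be amplified exponentially in $n$ (Theorem~\ref{tm:exp}), and by an arbitrarily large factor for $n=4$ (Theorem~\ref{tm:four}).

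The idea of the stability proof is to follow the distance from the iterate to the set of all matrices with the computed spectrum, instead of following a particular error matrix. A shortest error almost commutes with the adjoint of the iterate, and for such errors the first-order effect of a damped sweep has a favorable sign. The sweep is a discrete step of the flow $\dot A=[A,[A,A^*]]$, whose convergence is studied by Needham and Shonkwiler~\cite{NS24}. A related monotonicity, that of the norms $\|f(A)\|_2$, is known for the Aluthge transform~\cite{FJKP03}.

Our positive results concern eigenvalues only, and we make no claim about the columns of $T$. The exponents in our step count are large, and we do not propose the damped method as a competitor in speed to the algorithms of~\cite{BGKS23,Col26}.

Section~\ref{sec:method} describes both methods and the error model. We bound the backward error of the damped method in Section~\ref{sec:stab} and prove its convergence in the presence of errors in Section~\ref{sec:cvg}. The examples for the original method are in Section~\ref{sec:ex}.

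\section{The Eberlein method and its damped variant}\label{sec:method}

We write $\imath=\sqrt{-1}$, $[X,Y]=XY-YX$ and $\langle X,Y\rangle=\re\tr(Y^*X)$. A norm without a subscript is the Frobenius norm, and $\off(X)$ is the norm of the off-diagonal part of $X$. For a square matrix $M$ we set
$$B(M)=\tfrac12(M+M^*),\quad Z(M)=\tfrac12(M-M^*),\quad C(M)=[M,M^*]=2[Z(M),B(M)],$$
and we denote their entries by $b_{ij}$, $z_{ij}$, $c_{ij}$. Spectra are lists with multiplicities. A cyclic pivot strategy repeats a fixed ordering of all pairs $(p,q)$, $p<q$.

\subsection{The original method}

Let $(p,q)$ be the pivot pair in step $k$ of~\eqref{process}. The rotation $R_k$ acts in the $(p,q)$ plane, has angle at most $\pi/4$ in absolute value, and annihilates the entry $b_{pq}$ of $B(A^{(k)})$. If $b_{pq}=0$, then $R_k=I$. Put $\widetilde A=R_k^*A^{(k)}R_k$ and $C(\widetilde A)=(\tilde c_{ij})$. The shear is
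\begin{equation}\label{shear}
S_k=\exp(\psi H),\quad H=\omega e_pe_q^*+\bar\omega e_qe_p^*,\quad
\tanh\psi=\frac{\bar\omega\,\tilde c_{pq}}{\|[\widetilde A,H]\|^2},
\end{equation}
where $|\omega|=1$ and $\bar\omega\,\tilde c_{pq}$ is real. If $\tilde c_{pq}=0$, then $S_k=I$. Written out in entries, these are the formulas of~\cite{Eber62} as given in~\cite[Section~2]{BP22}, where the denominator appears as $g_{pq}+2(|\tilde\xi_{pq}|^2+|\tilde d_{pq}|^2)$. The shear does not depend on the sign of $\omega$ or on the order of $p$ and $q$. Neither transformation changes when a multiple of $I$ is added to the matrix.

\subsection{The damped method}

Let $M\neq0$ have a diagonal Hermitian part. Then $c_{pq}=2z_{pq}(b_{qq}-b_{pp})$, so the diagonal of $C(M)$ vanishes. Set
\begin{equation}\label{sweep}
h=\frac1{20\|M\|^2},\quad X=(x_{ij})=hC(M),\quad
S=\prod_{p<q}\exp\big(x_{pq}e_pe_q^*+x_{qp}e_qe_p^*\big),
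\end{equation}
with the factors in the order given by the pivot strategy. We call $M\mapsto S^{-1}MS$ a \emph{damped sweep}. Its factors are shears of the same form as in~\eqref{shear}, but they are all computed from one matrix and with one denominator.

The algorithm below calls itself on diagonal blocks, starting with $\eig(A)$, $A\neq0$. The numbers $n$, $\|A\|$, the error level $u$ and the tolerance $\tau$ are the same in all calls. Each call may use any cyclic strategy. We write $\Pi_k=\diag(I_k,0)$, so that $\|[M,\Pi_k]\|$ is the norm of the two off-diagonal blocks of $M=\left[\begin{smallmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{smallmatrix}\right]$, where $M_{11}$ has order $k$.

\begin{Algorithm}\label{alg}
Damped Eberlein method, $\eig(M)$ for $M\in\C^{m\times m}$.
\upshape
\begin{enumerate}
\item[1.] Set $\mu=\tr(M)/m$, $M\gets M-\mu I$, and then $\rho=\|M\|$.
\item[2.] If $m=1$ or $\rho\leq\tau\|A\|$, return $m$ copies of $\mu$.
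\item[3.] Set $\gamma=\imath$ if $\|B(M)\|<\|Z(M)\|$ and $\gamma=1$ otherwise. Set $M\gets\gamma M$.
\item[4.] While $\off(B(M))>2n^2u\|M\|$, take the next pivot pair $(p,q)$ and, if $|b_{pq}|\geq\off(B(M))/m$, apply to $M$ the rotation that annihilates $b_{pq}$.
\item[5.] Discard from $M$ the off-diagonal part of $B(M)$. Apply a permutation similarity so that $b_{11}\geq\cdots\geq b_{mm}$.
\item[6.] If $\|[M,\Pi_k]\|\leq\tau\|M\|$ for some $1\leq k<m$, discard $M_{12}$ and $M_{21}$ and return $\mu+\bar\gamma\,(\eig(M_{11})\cup\eig(M_{22}))$.
\item[7.] If $\|M\|\leq\rho/2$, return $\mu+\bar\gamma\,\eig(M)$.
\item[8.] Apply the damped sweep~\eqref{sweep} to $M$ and go to step 4.
\end{enumerate}
\end{Algorithm}

Step 4 is a threshold Jacobi method~\cite{Wil65}. Step 3 takes care of eigenvalues with equal real parts. One execution of steps 4--8 is called a \emph{pass}.

\subsection{The error model}

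\begin{Definition}\label{def:run}
A \emph{run with error level $u$} is an execution of Algorithm~\ref{alg} with the following deviations, which may be chosen arbitrarily.
\begin{itemize}
\item[(i)] After each rotation, and after steps 5 and 8, a matrix $F$ with $\|F\|\leq u\|M\|$ is added to the result $M$. In step 5, $F$ is skew-Hermitian. Such an error is also added to the shifted matrix in step 1, where $M$ in the bound is the matrix before the shift.
\item[(ii)] A vector $f$ with $\|f\|\leq u\|A\|$ is added to each returned list.
\item[(iii)] A comparison may go either way if its sides agree within a factor $1+u$.
\end{itemize}
The \emph{sum of the local errors} is $\varepsilon=\varepsilon_1+\varepsilon_2$. Here $\varepsilon_1$ is the sum of the relative sizes $\|F\|/\|M\|$ of all nonzero matrices $F$ that are added in \textup{(i)} or discarded in steps 5 and 6. The number $\varepsilon_2$ is the sum of all $\|f\|/\|A\|$, and of $\rho/\|A\|$ over all returns in step 2.
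\end{Definition}

Floating-point arithmetic with unit roundoff $\mathbf u$, without underflow or overflow and with accurate elementary functions, fits this model with $u=O(n^2\mathbf u)$. Indeed, the norms and the transformation parameters are obtained from the stored entries with small relative errors. Applying one rotation or one shear contributes $O(\mathbf u)\|M\|$, see~\cite{Wil65}. Within a sweep these errors are multiplied by partial products of~\eqref{sweep}, whose condition numbers are at most $(10/9)^2$ by the argument for~\eqref{entry} below. In step 5 one computes a single triangle and copies it to the other.

\section{Backward stability of the damped method}\label{sec:stab}

We begin with some facts that will be used repeatedly. Let $M$, $h$, $X$, $S$ be as in~\eqref{sweep} and put $x=\|X\|$. Since $\|C(M)\|\leq2\|M\|^2$, we have $x\leq1/10$.

\begin{itemize}
\item[(i)] The adjoint of the map $Y\mapsto[M,Y]$ is $Y\mapsto[M^*,Y]$. The Jacobi identity gives
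\begin{equation}\label{jacobi}
[C(M),Y]=[M,[M^*,Y]]-[M^*,[M,Y]],
\end{equation}
and hence the well-known relation
\begin{equation}\label{sign}
\langle[C(M),Y],Y\rangle=\|[M^*,Y]\|^2-\|[M,Y]\|^2.
\end{equation}

\item[(ii)] Expand the exponentials in~\eqref{sweep}. Their exponents have disjoint supports and add up to $X$, and each word in these exponents occurs with a coefficient in $[0,1]$. The inverse has the same form with reversed order and signs. Thus, entrywise,
\begin{equation}\label{entry}
|S^{\pm1}-I\mp X|\leq\sum_{j\geq2}|X|^j,\quad\text{where }|X|=(|x_{ij}|).
\end{equation}
In particular, $\|S^{\pm1}-I\mp X\|\leq x^2/(1-x)$ and $\|S^{\pm1}-I\|\leq x/(1-x)$.

\item[(iii)] By (ii), for every $Y$ the matrix $S^{\mp1}YS^{\pm1}$ differs from $Y\pm[Y,X]$ by at most
$$\Big(\frac{2x^2}{1-x}+\frac{x^2}{(1-x)^2}\Big)\|Y\|\leq4x^2\|Y\|.$$
Two eigenvalues of the Hermitian matrix $X$ differ by at most $\sqrt2x$, so $\|[Y,X]\|\leq\sqrt2x\|Y\|$. Therefore
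\begin{gather}
\|S^{\mp1}YS^{\pm1}-Y\|\leq2x\|Y\|,\label{move}\\
\|S^{\mp1}YS^{\pm1}\|^2\leq(1+12x^2)\|Y\|^2\pm2\langle[Y,X],Y\rangle.\label{expand}
\end{gather}
\end{itemize}

The next proposition is the source of the stability. It says that a damped sweep cannot shorten the relative distance to a similarity-invariant set, except by a term of third order in that distance.

\begin{Proposition}\label{prop:key}
Let $M'=S^{-1}MS$ be the result of a damped sweep.
\begin{itemize}
\item[(i)] We have $\|M'\|^2\leq(1-28x^2)\|M\|^2\leq\|M\|^2-h\|C(M)\|^2$.
\item[(ii)] Let $\mathcal V$ be a nonempty closed set of matrices that is invariant under all similarities. Put $r=\dist(M,\mathcal V)/\|M\|$ and $r'=\dist(M',\mathcal V)/\|M'\|$. Then
$$r\leq r'\sqrt{1+r'^2}\leq r'+\tfrac12r'^3.$$
\end{itemize}
\end{Proposition}

\begin{proof}
(i) We have $\langle[M,X],M\rangle=-h\|C(M)\|^2=-20x^2\|M\|^2$. Both inequalities follow from this and~\eqref{expand}.

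(ii) Let $Y\in\mathcal V$ be nearest to $M'$ and set $E=Y-M'$. For every matrix $K$ the curve $e^{-tK}Ye^{tK}$ stays in $\mathcal V$. Hence $\langle[Y,K],E\rangle=0$ for all $K$, which means that
$$[Y^*,E]=0.$$
By~\eqref{move} and (i), $\|M-Y\|\leq(2x+r')\|M\|$. It follows that
$$\|[M^*,E]\|=\|[(M-Y)^*,E]\|\leq2(2x+r')\|M\|\|E\|.$$
Now~\eqref{sign} yields
$$2\langle[X,E],E\rangle\leq2h\|[M^*,E]\|^2\leq\tfrac25(2x+r')^2\|E\|^2\leq(4x^2+r'^2)\|E\|^2.$$
The matrix $SYS^{-1}=M+SES^{-1}$ belongs to $\mathcal V$. Using~\eqref{expand} with the lower signs, we get
$$\dist^2(M,\mathcal V)\leq\|SES^{-1}\|^2\leq(1+16x^2+r'^2)\,r'^2\|M'\|^2.$$
Together with (i), this gives $r^2\leq r'^2(1+16x^2+r'^2)(1-28x^2)\leq r'^2(1+r'^2)$.
\end{proof}

As an illustration, let $\lambda$ be a simple eigenvalue of $M$ with condition number $\kappa(\lambda,M)$, and let $\mathcal V$ consist of the matrices having the eigenvalue $\zeta$. Then $\dist(M,\mathcal V)\sim|\zeta-\lambda|/\kappa(\lambda,M)$ as $\zeta\to\lambda$, and we obtain
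\begin{equation}\label{cond}
\kappa(\lambda,M')\|M'\|\leq\kappa(\lambda,M)\|M\|.
\end{equation}
So a damped sweep never makes a simple eigenvalue more sensitive to relative normwise errors.

For a list $\Lambda$, let $d(M,\Lambda)$ be the distance from $M$ to the set of matrices with spectrum $\Lambda$. This set is closed and invariant under similarities.

\begin{Theorem}\label{tm:stab}
Let $L\geq0$ and $\varepsilon\geq0$ satisfy $8(L+2)\varepsilon^2\leq1$.
\begin{itemize}
\item[(i)] Suppose that a matrix with spectrum $\Lambda$ is obtained from $M$ by a sequence of unitary similarities, at most $L$ damped sweeps, and perturbations whose relative sizes add up to at most $\varepsilon$. Then $d(M,\Lambda)\leq2\varepsilon\|M\|$.
\item[(ii)] Suppose that a run of Algorithm~\ref{alg} on $A$ stops after $L$ damped sweeps, and that the sum of its local errors is $\varepsilon$. Then its output is the spectrum of a matrix $A+E$ with $\|E\|\leq2\varepsilon\|A\|$.
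\end{itemize}
\end{Theorem}

\begin{proof}
(i) To each matrix $Y$ of the sequence assign the number $d(Y,\Lambda)/\|Y\|$. It is zero for the last matrix. Let $r$ and $r'$ be its values before and after one operation. For a unitary similarity, $r=r'$. For a perturbation of relative size $\phi$, the triangle inequality gives
\begin{equation}\label{pert}
r\leq r'+\phi(1+r').
\end{equation}
For a damped sweep, $r\leq r'+r'^3/2$ by Proposition~\ref{prop:key}. We go through the sequence backwards. If all later values are at most $2\varepsilon\leq1/2$, then summing these inequalities gives
\begin{equation}\label{sum}
r\leq\tfrac32\sum\phi+4L\varepsilon^3\leq\tfrac32\sum\phi+\tfrac12\varepsilon\leq2\varepsilon.
\end{equation}
The claim follows by induction.

(ii) The returned lists have no influence on the matrices in the run. We first replace them by ideal lists: we take $f=0$ throughout, and in step 2 we return $\mu$ plus the exact spectrum of the shifted matrix. Each matrix held by a call is compared with the ideal output of that call, shifted by $-\mu$ after step 1 and multiplied by $\gamma$ after step 3. Define $r$ as in (i), with $r=0$ for a zero matrix.

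At a return in step 2 we have $r=0$. Step 3 does not change $r$. The exact shift in step 1 does not increase the norm, so this step together with its error satisfies~\eqref{pert}. For a block diagonal matrix,
$$d^2(M_{11}\oplus M_{22},\Lambda_1\cup\Lambda_2)\leq d^2(M_{11},\Lambda_1)+d^2(M_{22},\Lambda_2),$$
so its value of $r$ is at most the larger of the values for its blocks. Thus the induction~\eqref{sum} applies along the recursion. The ideal output is the spectrum of a matrix $A+E_0$ with $\|E_0\|\leq(\frac32\varepsilon_1+\frac12\varepsilon)\|A\|$.

The eigenvalues of a matrix of norm $\rho$ form a vector of norm at most $\rho$. Hence the actual output differs from the ideal one by a vector of norm at most $\varepsilon_2\|A\|$. We add this vector to the diagonal of a Schur form of $A+E_0$. The resulting matrix $A+E$ has the required spectrum, and $\|E\|\leq(\frac32\varepsilon_1+\frac12\varepsilon+\varepsilon_2)\|A\|\leq2\varepsilon\|A\|$.
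\end{proof}

\section{Convergence of the damped method}\label{sec:cvg}

We now show that every run with a small error level stops, and we bound its length. We use two classical facts about the departure from normality $\nu(Y)=(\|Y\|^2-\sum_i|\lambda_i(Y)|^2)^{1/2}$ of a matrix $Y$ of order $m$.

\begin{itemize}
\item[(i)] (Schur form) The matrix $Y$ is at distance $\nu(Y)$ from a normal matrix with the same spectrum.
\item[(ii)] (Henrici~\cite{Hen62}) We have
\begin{equation}\label{henrici}
\nu^2(Y)\leq\sqrt{\frac{m^3-m}{12}}\,\|C(Y)\|\leq m^{3/2}\|C(Y)\|.
\end{equation}
\end{itemize}

Fix a real number $\sigma$. If $Y$ has no eigenvalue on the line $\re\zeta=\sigma$, we denote by $P(Y)$ its spectral projector for the half-plane $\re\zeta>\sigma$.

\begin{Proposition}\label{prop:sep}
Let $g>0$, let $N$ be a normal matrix with no eigenvalue in the strip $|\re\zeta-\sigma|<2g$, and let $\|Y-N\|\leq g/100$.
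\begin{itemize}
\item[(i)] If $P_1$ and $P_2$ are idempotent and $\|P_i-P(N)\|\leq1/10$, $i=1,2$, then
$$\|[Y,P_1-P_2]\|\geq g\|P_1-P_2\|.$$
\item[(ii)] The projector $P(Y)$ is defined and $\|P(Y)-P(N)\|\leq1/10$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Write $D=P_1-P_2=D_{\mathrm d}+D_{\mathrm o}$, with the block diagonal and off-diagonal parts taken with respect to the orthogonal projector $P(N)$. Put $J=2P(N)-I$. The matrix $D$ anticommutes with $P_1+P_2-I$, which is within $1/5$ of $J$. Hence
$$2\|D_{\mathrm d}\|=\|JD+DJ\|\leq\tfrac25\|D\|,$$
and so $\|D_{\mathrm o}\|\geq\frac45\|D\|$. In an orthonormal eigenbasis of $N$ we see that $\|[N,D]\|\geq4g\|D_{\mathrm o}\|$. Since $\|[Y-N,D]\|\leq g\|D\|/50$, the claim follows.

(ii) Let $Y_s=N+s(Y-N)$, $0\leq s\leq1$. By the Bauer--Fike theorem, $P(Y_s)$ is defined and continuous in $s$. As long as $\|P(Y_s)-P(N)\|\leq1/10$, part (i) gives
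$$g\|P(Y_s)-P(N)\|\leq\|[N,P(Y_s)]\|=\|[N-Y_s,P(Y_s)]\|\leq2\cdot\frac g{100}\cdot\frac{11}{10}.$$
Thus the distance never reaches $1/10$.
\end{proof}

In the rest of this section we assume that $n\geq2$ and
\begin{equation}\label{param}
0<u\leq\tfrac13,\quad\ell=\log(1/u),\quad n^{13}\ell^4u\leq c,\quad\tau=n^8\ell^2u,
\end{equation}
where $c>0$ is a sufficiently small absolute constant. In particular, $\ell$ is large. All constants in $O(\cdot)$ are absolute and independent of $c$. Put $\phi=n^2\ell u$.

Consider step 4. The largest $|b_{pq}|$ exceeds the threshold by a factor of at least $\sqrt{m/(m-1)}>1+u$, so every cycle contains a rotation. An exact rotation lowers $\off^2(B(M))$ by $2|b_{pq}|^2$, and the error then raises $\off(B(M))$ by at most $u\|M\|$. By the two conditions in step 4, the quotient $\off(B(M))/\|M\|$ is multiplied by at most
$$\frac1{1-u}\Big(1-\frac1{n^2(1+u)^2}+\frac{1+u}{2n^2}\Big)\leq1-\frac1{4n^2}.$$
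Therefore step 4 ends after $O(n^2\ell)$ rotations. The perturbations in steps 4, 5 and 8 of one pass have total relative size $O(\phi)$.

\begin{Proposition}\label{prop:call}
Assume~\eqref{param}. In a run with error level $u$, a call $\eig(M)$ with $\|M\|\leq2\|A\|$ makes $O(n^6+n^3\ell)$ passes, not counting those in its recursive calls.
\end{Proposition}

\begin{proof}
We may assume that the call does not return in step 2, and we scale so that $\rho=1$. Put
$$g=\frac{m^{-3/2}}{10},\quad K=\big\lceil10^6g^{-4}+50g^{-2}\ell\big\rceil,\quad\xi=K\phi=O(n^8\ell^2u).$$
By~\eqref{param}, the numbers $\xi/g^3$, $\phi/g^6$ and $K\xi^2$ are as small as we wish.

Suppose that the tests in steps 6 and 7 fail in all passes $t=0,\ldots,K$. Let $M_t$ be the matrix tested in pass $t$, and let $h_t$, $x_t$, $S_t$ belong to its damped sweep. Then
\begin{equation}\label{pass}
M_{t+1}=U_t^*(S_t^{-1}M_tS_t+F_t)U_t,\quad U_t\text{ unitary},\quad\|F_t\|=O(\phi).
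\end{equation}
Step 7 and Proposition~\ref{prop:key}(i) give $1/2-O(u)\leq\|M_t\|\leq1+O(\xi)$. In particular, $1/25\leq h_t\leq1/4$.

\smallskip
\emph{The Hermitian part has a gap.}
After step 3 we have
$$\re\tr(M^2)=\|B(M)\|^2-\|Z(M)\|^2\geq-O(u).$$
The trace comes only from the error in step 1, so the failure of the test in step 2 gives $|\tr M|/\sqrt m\leq2u\|A\|\leq3u/\tau$. Both $\tr(M^2)$ and $\tr M/\sqrt m$ are similarity invariants, and the perturbations change them by $O(\xi)$. Hence
$$\|B(M_t)\|^2=\tfrac12\big(\|M_t\|^2+\re\tr(M_t^2)\big)\geq\tfrac18-O(\xi),$$
and the traceless part of $B(M_t)$ has norm at least $0.3$. The extreme eigenvalues of $B(M_t)$ then differ by at least $0.6/\sqrt m$. So two consecutive ones differ by at least $6g$.

\smallskip
\emph{The iterates become nearly normal.}
Let $\Lambda$ be the spectrum of $M_K$ and put $v_t=\|M_t\|^2-\sum_{\lambda\in\Lambda}|\lambda|^2$. By Theorem~\ref{tm:stab}(i), each $M_t$, $t\leq K$, is within $O(\xi)$ of a matrix $\widetilde M_t$ with spectrum $\Lambda$. Thus $\nu^2(\widetilde M_t)=v_t+O(\xi)$. From~\eqref{henrici} and Proposition~\ref{prop:key}(i) we get
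\begin{equation}\label{v}
\|C(M_t)\|\geq10gv_t-O(\xi),\quad v_{t+1}\leq v_t-h_t\|C(M_t)\|^2+O(\phi).
\end{equation}
Let $v_*=(g/400)^2$. While $v_t\geq v_*$, these inequalities give first $\|C(M_t)\|\geq5gv_t$ and then $v_{t+1}\leq v_t-g^2v_t^2/2$. So $1/v_t$ grows by at least $g^2/2$ in each pass, until $v_t$ drops below $v_*$. This happens at some $t_0\leq1+2/(g^2v_*)\leq10^6g^{-4}$.

For $t_0\leq t\leq K$ we have $v_t\leq v_*+O(\xi)$. Therefore
\begin{equation}\label{near}
\|M_t-N_t\|\leq g/200
\end{equation}
for a normal matrix $N_t$ with spectrum $\Lambda$. Summing the second inequality in~\eqref{v} and using $v_K\geq0$, we also obtain
\begin{equation}\label{squares}
\sum_{t=t_0}^{K-1}x_t^2=\sum_{t=t_0}^{K-1}h_t^2\|C(M_t)\|^2=O(g^2).
\end{equation}
By~\eqref{near} and Weyl's inequality, the gap of $B(M_{t_0})$ gives a gap of length at least $4g$ between the real parts of the elements of $\Lambda$. Let $\sigma$ be its midpoint. Let $k$, $1\leq k<m$, be the number of elements to the right of it.

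\smallskip
\emph{The spectral projector becomes nearly orthogonal.}
Fix $t$ with $t_0\leq t\leq K$ and omit it from the notation. Put $P=P(M)$ and $Q=P-P^*$. Proposition~\ref{prop:sep} applies to the pairs $(M,N)$, $(M^*,N^*)$ and $(B(M),B(N))$, and $P(N)=P(N^*)=P(B(N))$. We have $P(M^*)=P^*$. Moreover, $P(B(M))=\Pi_k$, because this projector has rank $k$ and $B(M)$ is diagonal and ordered. Note that $[M,P]=0$ and $[M^*,P]=[M^*,Q]$. The proposition gives
\begin{gather}
\|[M,Q]\|\geq g\|Q\|,\quad\|[M^*,Q]\|\geq g\|Q\|,\label{coercive}\\
g\|P-\Pi_k\|\leq\|[B(M),P]\|=\tfrac12\|[M^*,Q]\|\leq\|M\|\|Q\|.\label{align}
\end{gather}
Write $S=I+X+\Delta$. Then
$$P':=S^{-1}PS=P+[P,X]+W,\quad W=S^{-1}[P,\Delta]+(S^{-1}-I)[P,X].$$
By~\eqref{jacobi}, $[P,X]=-h[M,[M^*,Q]]$. Consequently $\|[P,X]\|\leq\|Q\|/5$, and
$$P'-P'^*=Q-h\mathcal LQ+W-W^*,\quad\mathcal LY:=[M,[M^*,Y]]+[M^*,[M,Y]].$$
The operator $h\mathcal L$ is positive semidefinite with norm at most $2/5$. By~\eqref{coercive},
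$$\|Q-h\mathcal LQ\|^2\leq\|Q\|^2-h\langle\mathcal LQ,Q\rangle\leq(1-2hg^2)\|Q\|^2.$$

Next we bound $W$. The norm $\|[\Pi_k,Y]\|$ is a monotone function of the absolute values of the entries of $Y$. So~\eqref{entry} and the product rule for commutators yield
$$\|[\Pi_k,\Delta]\|\leq\sum_{j\geq2}\big\|[\Pi_k,|X|^j]\big\|\leq\sum_{j\geq2}jx^{j-1}\|[\Pi_k,X]\|\leq3x\|[\Pi_k,X]\|.$$
Replacing $\Pi_k$ by $P$ on both sides and using~\eqref{align}, we get
$$\|[P,\Delta]\|\leq3x\|[P,X]\|+O(x^2)\|P-\Pi_k\|=O(x+x^2/g)\|Q\|.$$
The same bound holds for $\|W\|$. By the inequality between the arithmetic and geometric means,
$$\|P'-P'^*\|\leq\Big(1-\frac{g^2}{25}+O\Big(x+\frac{x^2}g\Big)\Big)\|Q\|\leq\Big(1-\frac{g^2}{50}+O\Big(\frac{x^2}{g^2}\Big)\Big)\|Q\|.$$

It remains to include the error $F$ from~\eqref{pass}, for $t<K$. Both $M'=S^{-1}MS$ and $M'+F$ are within $g/100$ of $U_tN_{t+1}U_t^*$, and $P(M')=P'$. For $P''=P(M'+F)$, Proposition~\ref{prop:sep} gives
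$$g\|P''-P'\|\leq\|[M',P'']\|=\|[F,P'']\|=O(\phi).$$
Altogether,
$$\|Q_{t+1}\|\leq\exp\Big(-\frac{g^2}{50}+O\Big(\frac{x_t^2}{g^2}\Big)\Big)\|Q_t\|+O(\phi/g),\quad t_0\leq t<K.$$
We have $\|Q_{t_0}\|\leq1/5$ and $K-t_0\geq50g^{-2}\ell$. With~\eqref{squares}, this gives $\|Q_K\|=O(u+\phi/g^3)=O(\phi/g^3)$. Finally, by~\eqref{align},
$$\|[M_K,\Pi_k]\|=\|[M_K,\Pi_k-P(M_K)]\|=O(\phi/g^4)=O(\tau/\ell).$$
Since $\ell$ is large, the test in step 6 succeeds in pass $K$. This is a contradiction.
\end{proof}

We can now state the main theorem.

\begin{Theorem}\label{tm:main}
There is an absolute constant $c>0$ with the following property. Let $A\in\C^{n\times n}$, $A\neq0$, $n\geq2$, and let $u$ and $\tau$ satisfy~\eqref{param}. Consider any run of Algorithm~\ref{alg} on $A$ with error level $u$, under any cyclic pivot strategies.
\begin{itemize}
\item[(i)] The run stops after $O(n^7\ell^2)$ damped sweeps and $O(n^9\ell^3)$ rotations. The sum of its local errors is $\varepsilon=O(n^9\ell^3u)$.
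\item[(ii)] Its output is the spectrum, with multiplicities, of a matrix $A+E$ such that
$$\|E\|\leq2\varepsilon\|A\|.$$
\end{itemize}
\end{Theorem}

\begin{proof}
(i) A call that ends in step 7 passes on a matrix whose norm is at most $0.6$ times that of its input. By Proposition~\ref{prop:call}, for a call that ends in step 6 the corresponding factor is at most $1+O(n^8\ell^2u)$. There are fewer than $n$ calls of the second kind. By induction and~\eqref{param}, all inputs have norm at most $2\|A\|$, so the proposition applies to every call.

At most $2n-1$ different diagonal blocks occur. Because of steps 2 and 7, each of them is treated in $O(\ell)$ consecutive calls. Hence there are $O(n\ell)$ calls and $O(n^7\ell^2)$ passes. Each pass has $O(n^2\ell)$ rotations. Steps 2 and 6 contribute $O(n\tau)$ to $\varepsilon$, while the shifts and the returned lists contribute $O(n\ell u)$. Thus $\varepsilon=O(n^7\ell^2\phi+n\tau)=O(n^9\ell^3u)$.

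(ii) For the number $L$ of sweeps we have $(L+2)\varepsilon^2=O(n^{25}\ell^8u^2)=O(c^2)$. So Theorem~\ref{tm:stab}(ii) applies.
\end{proof}

The bounds do not depend on the eigenvalue gaps, the eigenvectors or the Jordan structure of $A$. In floating-point terms, $\log_2(1/\epsilon)+O(\log n+\log\log(1/\epsilon))$ bits suffice for a small relative backward error $\epsilon$. If approximate eigenvectors are wanted, then for each computed eigenvalue $\lambda$ a right singular vector for the smallest singular value of $A-\lambda I$ has residual at most $\|E\|$.

\section{Error growth in the original method}\label{sec:ex}

The denominator in~\eqref{shear} involves only the pivot rows and columns. Therefore very small entries can trigger a large shear. We use this to show that~\eqref{cond} and Theorem~\ref{tm:stab} fail for the process~\eqref{process}. In both examples all operations are exact, apart from one error in one diagonal entry. They are worst-case statements and say nothing about typical inputs.

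Call a cyclic ordering \emph{star-shaped} if, after a relabeling of the indices, it begins with some (possibly no) pairs from $\{2,\ldots,n-1\}$, followed by
$$(1,2),(1,3),\ldots,(1,n-1).$$
All serial orderings with permutations~\cite[Section~3]{BP22}, in particular the row-cyclic and the column-cyclic one, are star-shaped. For the column-wise orderings the star is column $n-1$, and for the row-wise orderings, which go from the bottom row upwards, it is row $2$. For their reverses it consists of the first $n-2$ pairs.

\begin{Theorem}\label{tm:exp}
Let $n\geq3$ and $\Gamma=(9/8)^{n-2}$, and let the pivot ordering be star-shaped. There are $u>0$ and a real $n\times n$ matrix $A$, with $\|A\|_2\leq3$ and with an eigenvector matrix $V$ satisfying $\kappa_2(V)\leq2$, such that the following holds.
\begin{itemize}
\item[(i)] If $u$ is added to a suitable diagonal entry after a suitable step of the first cycle of~\eqref{process}, then all later iterates have an eigenvalue at distance at least $\Gamma u/4$ from the spectrum of $A$. Every matrix $A+E$ with this eigenvalue satisfies $\|E\|_2\geq\Gamma u/8$.
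\item[(ii)] For the row-cyclic ordering one can take $u=2/(25\Gamma^3)$. The distance in \textup{(i)} is then at least $u^{2/3}/10$.
\end{itemize}
\end{Theorem}

\begin{proof}
First let the ordering begin with $(1,2),\ldots,(1,n-1)$. We take
$$A=I+\eta yz^T+we_n^T,\quad y=z=e_1,\quad\eta=\frac1{50\Gamma^2},\quad w_1=\frac1{10},\quad w_n=1,$$
and choose $w_2,\ldots,w_{n-1}>0$ one at a time. A real shear $S$ that does not involve the index $n$ preserves this form. It replaces $y$, $z$, $w$ by $S^{-1}y$, $Sz$, $S^{-1}w$.

We claim that before the step $(1,q)$, with $\kappa=(9/8)^{q-2}$, the current vectors satisfy
\begin{gather*}
y_j=z_j=0\ \text{ for }j\geq q,\quad y_1=z_1=\sqrt\kappa,\quad\|y\|^2=\|z\|^2=2\kappa-1,\\
\frac1{10\kappa}\leq w_1\leq\frac1{10\sqrt\kappa}.
\end{gather*}
This is true for $q=2$. Assume it for some $q\leq n-1$. The entries at $(1,q)$ and $(q,1)$ vanish, so the rotation is the identity. Furthermore, $\tilde c_{1q}=w_1w_q$, and the denominator in~\eqref{shear} equals $w_1^2+w_q^2+\eta^2(y_1^2\|z\|^2+z_1^2\|y\|^2)$. The entry $w_q$ has not been used so far, and we set $w_q=rw_1$. Then
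$$\tanh\psi=\frac r{1+r^2+\zeta},\quad\zeta=\frac{2\eta^2\kappa(2\kappa-1)}{w_1^2}\leq400\eta^2\Gamma^4=0.16.$$
By continuity, some $r\in[1/3,0.46]$ gives $\tanh\psi=1/3$, that is, $\cosh^2\psi=9/8$. The shear multiplies $y_1$ and $z_1$ by $\cosh\psi$ and produces $z_q=-y_q=\sqrt\kappa\sinh\psi$. It multiplies $w_1$ by $\sqrt{9/8}\,(1-r/3)$, which lies between $8/9$ and $\sqrt{8/9}$. This proves the claim.

The initial vector $w$ satisfies $\sum_{j<n}w_j^2\leq(1+9\cdot0.46^2)/100<0.03$. So $\|A\|_2\leq3$. The eigenvalues of $A$ are $1+\eta$, $1$ and $2$. An eigenvector matrix is $V=I+ve_n^T$, where $v=(w_1/(1-\eta),w_2,\ldots,w_{n-1},0)^T$, and $\kappa_2(V)\leq(1+\|v\|)^2<2$.

After the step $(1,n-1)$ we have $y_1z_1=\Gamma$ and $z^Ty=1$. Now add $u=4\eta/\Gamma$ to the entry $(1,1)$. The matrix stays block upper triangular, and its leading block of order $n-1$ is that of $I+\eta yz^T+ue_1e_1^T$. Hence it has the eigenvalue $1+\lambda$, where $\lambda$ is the larger root of
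$$(\lambda-\eta)(\lambda-u)=\eta u\Gamma=4\eta^2.$$
Since $2\eta\leq\lambda\leq6\eta$, this eigenvalue is at distance at least $\eta=\Gamma u/4$ from the spectrum of $A$. The later steps are similarities and preserve it. The bound on $E$ is the Bauer--Fike theorem. Finally, $u=2/(25\Gamma^3)$ and $\eta\geq u^{2/3}/10$, which gives (ii).

Now let the star be preceded by pairs $(p,q)$ from $\{2,\ldots,n-1\}$. In such a step $y=z=e_1$, the rotation is the identity, and $\tanh\psi=w_pw_q/(w_p^2+w_q^2)$. The only change is
$$(w_p,w_q)\mapsto\frac{\cosh\psi}{w_p^2+w_q^2}\,(w_p^3,w_q^3).$$
This map is homogeneous of degree one and cubes the ratio $w_p/w_q$, so it is a bijection of the open positive quadrant. Thus we can choose the initial $w$ so that the vector constructed above is reached when the star begins. Multiplying $\eta$, $u$, $w_1,\ldots,w_{n-1}$ by a common small factor changes none of the shears, and it restores the bounds on $\|A\|_2$ and $\kappa_2(V)$.
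\end{proof}

For instance, for $n=100$ part (ii) gives $u<10^{-16}$. An error of this size, in an entry close to one, moves a well-conditioned eigenvalue by more than $10^{-12}$.

The second example shows that the amplification cannot be bounded in terms of $n$, not even with an additional polynomial factor in the number of steps.

\begin{Theorem}\label{tm:four}
For every $k\geq1$ there is a matrix $A\in\C^{4\times4}$ with $\|A\|_2\leq2$, with eigenvalues that have distinct real parts, and with an eigenvector matrix $V$ satisfying $\kappa_2(V)\leq2$, such that the following holds. After $k$ cycles of~\eqref{process} under the row-cyclic strategy, the derivative of one eigenvalue of $A^{(6k)}$ with respect to the entry $(1,1)$ is at least $\frac15\exp(\sqrt k/26)$ in absolute value.
\end{Theorem}

\begin{proof}
We list rows and columns in the order $1,3,2,4$. Put
$$\alpha=\frac1{\sqrt{18k}},\quad\theta=\frac{\alpha^2}2,\quad\delta=1+\imath\theta,\quad
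G=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad\Sigma=\imath G,\quad D=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$
For small $s>0$ we consider complex symmetric matrices of the form
\begin{equation}\label{form}
\begin{bmatrix}\delta I+s^3W_1&s^2\delta\,Y\\s^2\delta\,Y^T&s^3W_2\end{bmatrix}.
\end{equation}
For such a matrix, $B$ is real and $C$ is purely imaginary. So the rotation is real, and we may take the pivot submatrix of $H$ in~\eqref{shear} to be $\Sigma$. Both transformations are complex orthogonal, and the iterates stay symmetric.

The starting matrix has $W_1=W_2=D$ and a fixed $Y$ given below. Its eigenvalues are $\delta\pm s^3+O(s^4)$ and $\pm s^3+O(s^4)$, and it has an eigenvector matrix $I+O(s)$. Thus it has the stated properties for small $s$.

\smallskip
\emph{The steps for $s\to0$.}
First let the pivot position hold an entry $s^2\delta y$ of the upper right block. The rotation angle is $s^2\re(\delta y)+O(s^3)$, and the rotation replaces $y$ by $y-\re(\delta y)+O(s)$. Then $\tilde c_{pq}=-2\imath s^2|\delta|^2\im y+O(s^3)$, and the denominator in~\eqref{shear} is $2|\delta|^2+O(s)$. Hence $\psi=s^2\im y+O(s^3)$, and the shear subtracts $\imath\,\im y+O(s)$ from $y$. All entries other than the two at the pivot positions change by $O(s^4)$. In the limit, the step keeps $W_1$, $W_2$ and the other entries of $Y$, and it acts by
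\begin{equation}\label{cross}
y\mapsto\theta\,\im y.
\end{equation}

We call the steps $(1,3)$ and $(2,4)$ inner. In the step $(1,3)$ the rotation is determined by the real part of $W_1$. If $W_1=De^{2\Psi\Sigma}$ with $\Psi$ real, this real part is $D\cosh2\Psi$. At such a point the rotation is the identity and depends continuously on $W_1$. The numerator and the denominator in~\eqref{shear} are $s^4|\delta|^2\tr(Y^*\Sigma Y)+O(s^6)$ and $2s^4|\delta|^2\|Y\|^2+O(s^6)$. For $Y\neq0$ the limit step is
\begin{equation}\label{inner}
Y\mapsto e^{-\psi\Sigma}Y,\quad\Psi\mapsto\Psi+\psi,\quad\tanh\psi=\frac{\tr(Y^*\Sigma Y)}{2\|Y\|^2}.
\end{equation}
The step $(2,4)$ acts in the same way on $Y^T$ and $W_2$. All remainders are locally uniform in $(W_1,W_2,Y)$. Hence, as long as $Y\neq0$ in the limit process, the first $6k$ steps converge to those of that process as $s\to0$.

\smallskip
\emph{An orbit of the limit process.}
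The row-cyclic ordering is $(1,2)$, $(1,3)$, $(1,4)$, $(2,3)$, $(2,4)$, $(3,4)$. Number the inner steps by $j=0,1,2,\ldots$. The two steps following inner step $j$ apply~\eqref{cross} at the nonzero positions of $G^{j+1}$. We claim that before inner step $j$ the matrix $Y$ is a positive multiple of
$$G^j\big(a_jI+(b_j+\imath)\Sigma\big),\quad a_j,b_j>0,\quad a_0=\alpha,\quad b_0=1.$$
For $j=0$ we achieve this by starting from $\alpha I+(1+\imath)\Sigma$ with its first entry replaced by $\imath\alpha/\theta$.

Assume the claim for $j$ and write $a=a_j$, $b=b_j$ and $t=t_j=ab/(1+a^2+b^2)$. By~\eqref{inner}, $\tanh\psi=t$ for even $j$. For odd $j$ we get $\tanh\psi=-t$, because $\Sigma^T=-\Sigma$. In both cases $Y$ is multiplied by $(I-t\Sigma)\cosh\psi$, and it becomes a positive multiple of
$$G^j\big((a-tb-\imath t)I+(\imath(b-ta)-1)G\big).$$
The next two steps replace the coefficient of $G$ by $\theta(b-ta)$. The result is
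$$G^{j+1}\big(\theta(b-ta)I+(t+\imath(a-tb))\Sigma\big).$$
We divide by $a-tb=a(1+a^2)/(1+a^2+b^2)>0$. This proves the claim, with
$$a_{j+1}=\frac{\alpha^2f(b_j)}{a_j(1+a_j^2)},\quad b_{j+1}=\frac{b_j}{1+a_j^2},\quad\text{where }f(b)=\frac{b(1+b^2)}2.$$

\smallskip
\emph{The growth.}
We have $a_1=\alpha/(1+\alpha^2)$ and
$$\frac{a_{j+2}}{a_j}=\frac{f(b_{j+1})}{f(b_j)}\cdot\frac{1+a_j^2}{1+a_{j+1}^2},\quad(1+a_j^2)^{-3}\leq\frac{f(b_{j+1})}{f(b_j)}\leq1.$$
So $|\log(a_{j+2}/a_j)|\leq12\alpha^2$ whenever $a_j,a_{j+1}\leq2\alpha$. By induction,
$$|\log(a_j/\alpha)|\leq6j\alpha^2\leq\tfrac23<\log2,\quad0\leq j\leq2k.$$
For these $j$ it follows that $1\geq b_j\geq e^{-4j\alpha^2}>1/2$ and $t_j\geq\alpha/12$. The angles of the $k$ shears in the plane $(1,3)$ therefore add up to $\Psi\geq k\alpha/12\geq\sqrt k/52$.

As $s\to0$, the accumulated transformation tends to a block diagonal matrix with first block $e^{\Psi\Sigma}$. Hence $A^{(6k)}$ has an eigenvector $z$ that tends to $(\cosh\Psi,-\imath\sinh\Psi,0,0)^T$. Since $A^{(6k)}$ is symmetric, the derivative of the corresponding simple eigenvalue with respect to the entry $(1,1)$ is $z_1^2/(z^Tz)$. It tends to $\cosh^2\Psi\geq\frac14\exp(\sqrt k/26)$, so every sufficiently small $s$ gives the required matrix.
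\end{proof}

\end{document}
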